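# Using Disagreement Between Learners for Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov blanket algorithms regress each variable on all the others, keep the selected features, and leave the causal directions to a subset search. We ask what is gained by running the same regression with two learners, least squares and Support Vector Regression (SVR). In linear models with independent disturbances, we show that no convex loss has any use for variables outside the Markov blanket. The values of the weights, however, depend on the learner, and this dependence is causal information. For non-Gaussian disturbances in a class containing all finite Gaussian mixtures, any fixed positive tube width, and almost all disturbance scales, a least-squares weight equals the causal effect if and only if SVR returns the same weight. Hidden variables and feedback are allowed, and neither Faithfulness nor a temporal order is assumed. If the model is acyclic and fully observed, the two weight matrices determine the whole graph, and a matrix inversion replaces the subset search. Both results rest on a strengthening of Pólya's characterization of the Gaussian distribution.

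**Keywords:** causal structure learning, feature selection, Markov blanket, support vector regression, hidden confounding

## 1. Introduction

This paper is concerned with the role of the learner when feature selection is used to find causes. Pellet and Elisseeff (2008) select features for every variable in turn and obtain the moral graph. They then remove the spouse links and orient the V-structures by a collider set search, which is exponential in the size of the Markov blankets. They use two learners in the first step: linear SVR, offered as a heuristic, and least squares, which gives the Total Conditioning (TC) algorithm. The two are treated as alternatives, and on Gaussian data they have the same large-sample limit. We ask when they disagree, and what their disagreement says about the causal graph.

Existing guarantees for linear feature selection concern the support of the weights. Loh and Bühlmann (2014) show that least squares selects only members of the Markov blanket in any acyclic linear model with independent disturbances. Results for other losses, such as those of Li and Duan (1989) and Strobl and Visweswaran (2016), rely on linear conditional expectations among the predictors, which non-Gaussian causal models generally lack. Hardin et al. (2004) show that a support vector classifier can give large weights to weakly relevant variables.

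Non-Gaussian disturbances are known to reveal causal directions. Shimizu et al. (2006) identify fully observed acyclic models by independent component analysis, and Dai et al. (2024) give a local method that allows cycles. Ancestor regression (Schultheiss and Bühlmann, 2023) finds ancestors by regressing a nonlinear transform of each variable on all variables. It uses the fact that a least-squares residual under total conditioning is independent of the non-descendants, an idea that we extend to other losses. Shah et al. (2026) regress each variable on the others with a loss matched to a common noise density, and compare the resulting risks.

The closest work deals with hidden variables. Entner et al. (2012) decide whether a regression weight is causal by testing two residuals for independence, assuming acyclicity and a partly known temporal order. Schultheiss et al. (2024) reduce the check to a comparison of two numbers, the least-squares weight and a fourth-moment analogue. Such a comparison is blind to disturbances whose low moments are Gaussian. Comparing two estimators to detect misspecification goes back to Hausman (1978) and, for different losses, to Koenker and Bassett (1982).

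Our main contribution is to show that a comparison of two numbers, produced by two fixed standard learners, is both sound and complete. It needs no knowledge of the graph, the order, or the disturbance distributions, and it allows feedback. To our knowledge, this is the first result of this kind. Section 2 gives the definitions. Section 3 describes what all learners share and then establishes the agreement criterion. Section 4 applies it to structure learning, and Section 5 discusses its limits. We conclude in Section 6; the proofs are in Appendix A.

### 1.1 Notation

The set of all variables, observed or hidden, is $\mathbf V$. It has $d$ elements, and $n$ is the sample size. Sets and matrices are boldface capitals, and vectors are boldface lowercase. We write $\mathbf x_{\mathbf P}$ for the random vector of the variables in $\mathbf P$, and $a_+=\max(a,0)$. "Almost every" refers to Lebesgue measure.

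## 2. Background

We first describe the learners in the large-sample limit, and then the causal models to which they are applied.

### 2.1 Linear Feature Selection

A *loss* is a convex function $\rho:\mathbb R\to[0,\infty)$ that tends to infinity at $\pm\infty$ and grows at most quadratically.

**Definition 1 (Solution)** *Given a target $Y$ and predictors $\mathbf P\subseteq\mathbf V\setminus\{Y\}$, a vector $\mathbf w$ is a* solution *for the loss $\rho$ if, together with some intercept $t$, it minimizes*
$$\mathbb E\,\rho(Y-\mathbf w\cdot\mathbf x_{\mathbf P}-t).\tag{1}$$

Least squares uses $\rho(r)=r^2$. SVR (Smola and Schölkopf, 2004) uses
$$\rho_h(r)=(|r|-h)_+,$$
where the *tube width* $h>0$ is fixed. With a fixed cost parameter, the norm penalty of SVR has relative weight $O(1/n)$, so (1) is its large-sample objective. When the solutions are unique, we write them $\mathbf w^{\rm LS}$ and $\mathbf w^{\rm SV}$.

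### 2.2 Linear Causal Models

The data are generated by
$$\mathbf x=\mathbf B\mathbf x+\boldsymbol\varepsilon,\qquad \varepsilon_j=s_j\xi_j .$$
The *shapes* $\xi_j$ are independent, with mean 0 and variance 1, and the *scales* $s_j$ are positive. The graph has an arc $Z\to X$ when $B_{XZ}\ne0$, and has no self-loops. We assume that all principal submatrices of $\mathbf W=\mathbf I-\mathbf B$ are invertible, so that every intervention has a unique outcome. This always holds for acyclic graphs.

Fix $Y$ and $\mathbf P$, and let $\mathbf H=\mathbf V\setminus\mathbf P$. Eliminating the variables of $\mathbf H$ gives
$$Y=\boldsymbol\theta\cdot\mathbf x_{\mathbf P}+\eta_Y,\qquad \mathbf T\mathbf x_{\mathbf P}=\boldsymbol\eta_{\mathbf P}.$$
Here $\boldsymbol\theta$ is row $Y$ of $\mathbf W_{\mathbf{HH}}^{-1}\mathbf B_{\mathbf{HP}}$, and $\mathbf T=\mathbf W_{\mathbf{PP}}-\mathbf B_{\mathbf{PH}}\mathbf W_{\mathbf{HH}}^{-1}\mathbf B_{\mathbf{HP}}$ is an invertible Schur complement. The new disturbances are
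$$\eta_Y=\sum_{j\in\mathbf H}\Gamma_{Yj}\varepsilon_j,\qquad \eta_X=\varepsilon_X+\sum_{j\in\mathbf H}\Gamma_{Xj}\varepsilon_j\quad(X\in\mathbf P),$$
where row $Y$ of $\boldsymbol\Gamma$ is row $Y$ of $\mathbf W_{\mathbf{HH}}^{-1}$, and its other rows form $\mathbf B_{\mathbf{PH}}\mathbf W_{\mathbf{HH}}^{-1}$.

We call $\theta_Z$ the *causal effect* of the predictor $Z$. It is the change in $Y$ per unit change in $Z$ when all predictors are set by intervention. If no other predictor is a descendant of $Z$, it is the total effect that covariate adjustment tries to estimate.

**Definition 2 (Regular shapes)** *A shape is* regular *if it is the sum of a nondegenerate Gaussian and an independent variable $\zeta$ with $\mathbb E\exp(\delta\zeta^2)<\infty$ for some $\delta>0$.*

Finite Gaussian mixtures are regular. Remark 14 shows how to dispense with the Gaussian component, which covers uniform and finitely supported disturbances as well.

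## 3. Causal Effects Based on Two Learners

We first find the weights on which all learners agree. We then show that least squares and SVR disagree on all the others.

### 3.1 What All Learners Share

Every weight vector can be written uniquely as $\mathbf w=\boldsymbol\theta+\mathbf T^\top\mathbf u$. In these coordinates,
$$w_Z=\theta_Z+\sum_{X\in\mathbf P}u_XT_{XZ},\qquad Y-\mathbf w\cdot\mathbf x_{\mathbf P}=\eta_Y-\sum_{X\in\mathbf P}u_X\eta_X.\tag{2}$$

**Definition 3 (Clean predictors)** *Two distinct variables $X,X'\in\mathbf P\cup\{Y\}$ are* linked *if $\Gamma_{Xj}\Gamma_{X'j}\ne0$ for some $j\in\mathbf H$. Let $\mathbf D$ be the set of predictors connected to $Y$ by a chain of links. A predictor $Z$ is* clean *if $T_{XZ}=0$ for all $X\in\mathbf D$.*

The set $\mathbf D$ is a numerical counterpart of the confounded components of Tian and Pearl (2002). Cleanness depends only on $\mathbf B$, and takes cancellations between paths into account.

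**Property 4 (Common form)** *Every loss has a solution with $u_X=0$ for all $X\notin\mathbf D$. If the shapes are regular, the solution is unique. (Proof in Appendix A.)*

Under total conditioning, that is, for $\mathbf P=\mathbf V\setminus\{Y\}$, we have
$$\eta_Y=\varepsilon_Y,\qquad\eta_X=\varepsilon_X+B_{XY}\varepsilon_Y,\tag{3}$$
so $\mathbf D$ is the set of children of $Y$. This gives a large-sample guarantee for the use of SVR weights in Markov blanket discovery.

**Corollary 5** *With regular shapes and total conditioning, the solution for any loss is supported on the parents, children, and spouses of $Y$. For an acyclic graph and almost all arc coefficients and scales, the support of $\mathbf w^{\rm SV}$ is exactly this set. (Proof in Appendix A.)*

### 3.2 What the Tube Detects

For an integrable variable $U$, define the *risk curve*
$$r_U(h)=\min_t\mathbb E\,\rho_h(U-t),\qquad h>0 .$$
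This curve does not determine the distribution of $U$, even up to a shift or a reflection. By Lemma 12, it records only the lengths of the intervals between the quantiles of orders $p$ and $1-p$. Their midpoints are absorbed by the intercept. Many skewed distributions thus have a Gaussian risk curve, and SVR might conceivably be blind to some of them. The next theorem excludes this.

**Theorem 6** *Let $U$ and $U'$ be independent, nonconstant, and of finite variance. If $U$, $U'$, and $(U+U')/\sqrt2$ have the same risk curve, then $U$ and $U'$ are Gaussian. (Proof in Appendix A.)*

The theorem of Pólya (1923) requires the three distributions to be equal. Theorem 6 needs only the lengths of their central quantile intervals. We use it in the following form.

**Lemma 7** *Let $\xi_1,\xi_2$ be independent shapes, not both Gaussian, and let*
$$F(\mathbf c)=\min_t\mathbb E\,\rho_h(c_1\xi_1+c_2\xi_2-t).$$
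*Every open quadrant of the plane contains a vector $\mathbf a$ such that $\mathbf a/\|\mathbf a\|^2$ does not minimize $F$ on the line $\mathbf a\cdot\mathbf c=1$. (Proof in Appendix A.)*

The point $\mathbf a/\|\mathbf a\|^2$ minimizes the variance on that line, and is thus the choice of least squares.

### 3.3 The Agreement Criterion

We can now state the main result. Only $Y$ and the predictors need to be observed.

**Theorem 8 (Agreement)** *Fix $\mathbf B$, the shapes, a tube width $h>0$, a target $Y$, predictors $\mathbf P$, and $Z\in\mathbf P$. Assume that no shape in $\mathbf P$ is Gaussian, or that no shape outside $\mathbf P$ is Gaussian.*

*(i) If $Z$ is clean, then for all scales $w^{\rm LS}_Z=\theta_Z$, and some SVR solution gives $Z$ this weight too.*

*(ii) If $Z$ is not clean, then for some scales $w^{\rm LS}_Z$ differs both from $\theta_Z$ and from the weight of $Z$ in every SVR solution.*

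*(iii) If the shapes are regular, then for almost every vector of scales,*
$$w^{\rm LS}_Z=w^{\rm SV}_Z\iff w^{\rm LS}_Z=\theta_Z\iff Z\text{ is clean}.$$

*(Proof in Appendix A.)*

The criterion applies to each weight separately, so one weight can be certified in a regression whose other weights are biased. It detects bias from hidden common causes, conditioning on colliders, reverse causation, and feedback. The hidden causes may be Gaussian. Since the theorem holds for every $\mathbf B$, Faithfulness is not needed.

The proof of (ii) follows a shortest chain of links from $Y$ to a predictor $X$ with $T_{XZ}\ne0$. Sending suitable scales to zero or infinity collapses the regression onto the two disturbances at the ends of the chain, where Lemma 7 applies. Part (iii) then follows because the weights are analytic in the scales.

## 4. An Algorithm Without Subset Search

Suppose now that the graph is acyclic and that all variables are observed. For each learner, we collect the results of total conditioning in a matrix $\mathbf M$. Row $Y$ has entry 1 in column $Y$ and entry $-w_X$ in column $X$, where $\mathbf w$ is the solution for the target $Y$. Let
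$$\mathbf K=\mathbf M^{\rm SV}(\mathbf M^{\rm LS})^{-1}.$$

**Theorem 9** *Fix an acyclic $\mathbf B$, a tube width $h>0$, and regular shapes of which at most one is Gaussian.*

*(i) For $X\ne Y$, we have $K_{YX}=0$ unless $X$ is a descendant of $Y$.*

*(ii) For almost all scales, the transitive closure of $\{(Y,X):X\ne Y,\ K_{YX}\ne0\}$ is exactly the ancestor relation, and Algorithm 1 returns $\mathbf B$.*

*(iii) For almost all arc coefficients and scales, $K_{YX}\neq0$ for every descendant $X\neq Y$ of $Y$.*

*(Proof in Appendix A.)*

**Algorithm 1** Total Conditioning with Two Learners

```
1: procedure TwoLearnerTC
     Input:  M_LS, M_SV : weight matrices of least squares and SVR
     Output: B : matrix of direct causal effects
2:   K ← M_SV · inverse(M_LS)
3:   order the variables so that Y precedes X whenever X ≠ Y and K[Y,X] ≠ 0
4:   in this order, factor M_LS = U · W, with U upper triangular
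       and W lower triangular with unit diagonal
5:   return I − W
6: end procedure
```

That $\mathbf B$ is identifiable from the distribution is due to Shimizu et al. (2006). Theorem 9 shows that the output of the feature-selection step already determines it. The data are not consulted again, and $O(d^3)$ arithmetic operations replace the collider set search.

With finite samples, both weight matrices are estimated with error $O_P(n^{-1/2})$. This is the standard rate for convex empirical risks with square-integrable subgradients and a positive definite population Hessian (Hjort and Pollard, 1993); Lemma 11 verifies the last condition. Rounding to zero the entries of $\mathbf K$ and of the output that are smaller than $n^{-1/4}$ in absolute value therefore recovers the graph with probability tending to one, for the scales in (ii).

## 5. Limits of the Approach

We give three examples. They show that the exceptional scales cannot be removed, and that two simpler replacements for SVR fail.

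### 5.1 Exceptional Scales

Let $Y=\xi_1$ and $Z=Y+\xi_2$, with identically distributed regular shapes. The residual $Y-wZ$ has the same distribution as $-(Y-(1-w)Z)$. Both risks are therefore symmetric about $w=1/2$, and both learners return $1/2$, although the causal effect is 0. Near such scales the disagreement is arbitrarily small, so our results give no uniform bound on the sample size.

### 5.2 Criteria Based on Moments

For any $k$, Gauss–Hermite quadrature gives a finitely supported variable whose first $k$ moments are standard Gaussian. Adding an independent standard Gaussian and dividing by $\sqrt2$ gives a regular non-Gaussian shape with the same property.

With this shape, the models $Y\to Z$ and $Z\to Y$ with equal covariance matrices have the same joint moments up to order $k$. Hence no criterion that uses moments of bounded order satisfies Theorem 8(iii). This includes polynomial losses and the fourth-moment comparison of Schultheiss et al. (2024).

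### 5.3 A Tube of Width Zero

For $h=0$, SVR becomes least absolute deviations. Theorem 8(ii) then fails.

**Proposition 10** *There is a non-Gaussian shape with the following property. If both disturbances of the model $Y\to Z$ have this shape, least absolute deviations and least squares give the same weight to $Z$ for all coefficients and scales. (Proof in Appendix A.)*

## 6. Conclusion

In a linear causal model, the choice of the loss does not take feature selection outside the Markov blanket, but it does change the weights. For regular non-Gaussian disturbances and almost all scales, the weights that least squares and SVR share are exactly those that are causal effects. In a fully observed acyclic model, the two sets of weights determine the graph and its coefficients.

Our results concern the large-sample limit, and we have not evaluated the method empirically. For heavy-tailed shapes we prove disagreement only at some scales, and we do not know whether it holds at almost all of them. It also remains open which other losses, such as Huber's, can take the place of the tube loss.

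## Appendix A.

We use three standard facts.

**(F1)** If the predictors and the constant 1 are linearly independent, the risk (1) tends to infinity with $\|(\mathbf w,t)\|$, and so has a minimizer. Indeed, $\rho(r)\ge a|r|-b$ for some $a>0$ and $b$, and $\mathbb E|\mathbf w\cdot\mathbf x_{\mathbf P}+t|$ is a norm.

**(F2)** Suppose that finite convex functions on a Euclidean space converge pointwise to a finite function that tends to infinity at infinity. Then every sequence of their minimizers is bounded, and its limit points minimize the limit function. This follows from uniform convergence on compact sets (Rockafellar, 1970, Theorem 10.8).

**(F3)** A real-analytic function on a connected open set is either identically zero or nonzero almost everywhere.

**Proof of Property 4** Split the residual (2) as $R_1-R_2$, where $R_2=\sum_{X\in\mathbf P\setminus\mathbf D}u_X\eta_X$. By the definition of $\mathbf D$, the two parts involve disjoint sets of disturbances. So $R_2$ is centered and independent of $R_1$, and Jensen's inequality gives
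$$\mathbb E\rho(R_1-R_2-t)\ge\mathbb E\rho(R_1-t).$$
A solution exists by (F1), and it remains a solution when its coordinates outside $\mathbf D$ are set to zero.

With regular shapes, $(Y,\mathbf x_{\mathbf P})$ is the sum of a nondegenerate Gaussian vector and an independent vector. It thus has a positive continuous density. Since $\rho$ is not affine, for each $\delta\ne0$ we have $\rho(y)+\rho(y+\delta)>2\rho(y+\delta/2)$ on a nonempty open set of $y$. Distinct pairs $(\mathbf w,t)$ give distinct predictions almost surely. Hence (1) is strictly convex. ■

**Lemma 11** *With regular shapes, the SVR risk has a positive definite Hessian in $(\mathbf w,t)$, and $\mathbf w^{\rm SV}$ and $\mathbf w^{\rm LS}$ are real-analytic functions of $(\mathbf B,\mathbf s)$.*

**Proof** The least-squares solution is rational in $(\mathbf B,\mathbf s)$. For SVR, write the residual as $\mathbf c\cdot\boldsymbol\xi$. The vector $\mathbf c$ is analytic in $(\mathbf w,\mathbf B,\mathbf s)$ and never zero. Let $\xi_j$ be $\zeta_j$ plus a centered Gaussian of variance $\tau_j^2>0$. The risk is $\mathbb E\,\varphi(\mathbf c\cdot\boldsymbol\zeta-t,\sum_jc_j^2\tau_j^2)$, where
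$$\varphi(x,v)=\frac1{\sqrt{2\pi v}}\int\rho_h(y)\,e^{-(y-x)^2/(2v)}\,dy .$$

Let $x$ be complex, and let $v$ lie in a small complex neighborhood of a positive number, so that $1/v=p+iq$ with $|q|\le p/2$. Then
$$\operatorname{Re}\frac{(y-x)^2}{v}\ge\frac p2(y-\operatorname{Re}x)^2-\frac{3p}2(\operatorname{Im}x)^2 .$$
So $\varphi$ is holomorphic there, and $|\varphi(x,v)|\le C(1+|x|)e^{C(\operatorname{Im}x)^2}$. If $(\mathbf c,t)$ is within $\delta$ of a real point with $\mathbf c\neq\mathbf 0$, then $|\operatorname{Im}(\mathbf c\cdot\boldsymbol\zeta-t)|\le\delta(\|\boldsymbol\zeta\|+1)$. For small $\delta$, Definition 2 gives an integrable dominating function, and the expectation is holomorphic. The risk is therefore real-analytic.

Now restrict $(\mathbf w,t)$ to a ball. Choose $N>h+|\mathbf w\cdot\mathbf z+t|$ for all such $(\mathbf w,t)$ and all $\mathbf z$ in the unit cube. The density of $(Y,\mathbf x_{\mathbf P})$ is at least some $\delta'>0$ on the product of $[-N,N]$ and this cube. The risk is thus a convex function plus
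$$\delta'\int\!\!\int_{-N}^{N}\rho_h(y-\mathbf w\cdot\mathbf z-t)\,dy\,d\mathbf z=\delta'(N-h)^2+\delta'\int(\mathbf w\cdot\mathbf z+t)^2\,d\mathbf z .$$
The last term is a positive definite quadratic form, so the Hessian is positive definite. The analytic implicit function theorem, applied to the gradient, completes the proof. ■

**Proof of Corollary 5** Under total conditioning, $\theta_Z=B_{YZ}$ and $T_{XZ}=W_{XZ}-B_{XY}B_{YZ}$. If $Z$ is not a parent, child, or spouse of $Y$, then $\theta_Z=0$ and $T_{XZ}=0$ for every child $X$. So $w_Z=0$ by (2) and Property 4.

For the second claim, by Lemma 11 and (F3), it suffices to find for each member $Z$ of the blanket one choice of coefficients with $w_Z^{\rm SV}\ne0$. We give coefficient 1 to the arcs named below, and 0 to all others.

If $Z$ is a parent, keep $Z\to Y$; then $w_Z=1$. If $Z$ is a child, keep $Y\to Z$. A zero weight would require $\mathbb E\rho_h'(Y-t)=0$ and $\mathbb E[\rho_h'(Y-t)Z]=0$, and hence $\operatorname{Cov}(\rho_h'(Y-t),Y)=0$. This is impossible, because $\rho_h'$ is nondecreasing and nonconstant and $Y$ has full support. If $Z$ is a spouse, keep $Y\to X\leftarrow Z$. By (3), $u_X$ solves the problem of the previous case, so $w_Z=-u_X\ne0$. ■

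The next lemma describes a distribution by the midpoints and half-lengths of its central quantile intervals. This description is classical in the study of asymmetry (Doksum, 1975). We combine it with the inequality
$$\tfrac12\rho_h(a+x)+\tfrac12\rho_h(a-x)\ge\rho_h(x),\quad\text{with equality iff }|a|\le\big||x|-h\big|.\tag{4}$$
To see (4), note that $\rho_h$ is even, so the left side averages $\rho_h$ at $x\pm a$. Equality holds exactly when neither of the kinks $\pm h$ lies strictly between these two points.

**Lemma 12** *Every integrable $U$ has the distribution of $\mu(L)+\omega L$, where $L\ge0$, $\omega$ is an independent fair sign, and $\mu:[0,\infty)\to\mathbb R$ is 1-Lipschitz. Moreover, $r_U(h)=\mathbb E(L-h)_+$ for all $h>0$.*

**Proof** Let $Q$ be a quantile function of $U$, and let $p$ be uniform on $(0,1/2)$. A uniformly chosen endpoint of $[Q(p),Q(1-p)]$ has the distribution of $U$. Let $L$ be the half-length of this interval. The intervals are nested, so their midpoints differ by no more than their half-lengths do. The midpoint is thus a 1-Lipschitz function $\mu$ of $L$, which we extend to $[0,\infty)$ with the same Lipschitz constant.

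By (4), $\mathbb E\rho_h(U-t)\ge\mathbb E\rho_h(L)$ for all $t$. Equality holds for $t=\mu(h)$, since $|\mu(L)-\mu(h)|\le|L-h|$. ■

**Proof of Theorem 6** Represent $U$ and $U'$ independently as $\mu(L)+\omega L$ and $\nu(L')+\omega'L'$. The function $h\mapsto\mathbb E(L-h)_+$ determines the distribution of $L$. So $S=\omega L$ and $S'=\omega'L'$ are independent, symmetric, and identically distributed. Their variance is finite, and it is positive because $U$ is not constant. Put
$$G=\frac{S+S'}{\sqrt2},\qquad A=\frac{\mu(L)+\nu(L')}{\sqrt2}.$$
Let $t_h$ be an optimal intercept for $(U+U')/\sqrt2=A+G$. Given $(L,L')$, the variable $A$ is constant and $G$ is symmetric. The hypothesis and (4) give
$$\mathbb E\rho_h(S)=\mathbb E\rho_h(A-t_h+G)\ge\mathbb E\rho_h(G).\tag{5}$$

We have $\int_0^\infty\rho_h(x)\,dh=x^2/2$ and $\mathbb ES^2=\mathbb EG^2$. The two ends of (5) therefore have the same finite integral over $h$. They are continuous in $h$, so equality holds in (5) for all $h>0$. Thus $|S|$ and $|G|$ have the same distribution, and by symmetry so do $S$ and $(S+S')/\sqrt2$. Iterating this identity and applying the central limit theorem shows that $S$ is Gaussian.

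It remains to show that $\mu$ and $\nu$ are constant. The pair $(L,L')$ now has a positive density on $(0,\infty)^2$. Equality in (5), the equality condition in (4), and continuity give
$$\big|\mu(x)+\nu(y)-\sqrt2\,t_h\big|\le\big||x\pm y|-\sqrt2\,h\big|$$
for all $x,y,h>0$ and both signs. For $x\ne y$, choose $h$ so that the right side vanishes:
$$\mu(x)+\nu(y)=\sqrt2\,t_{(x+y)/\sqrt2}=\sqrt2\,t_{|x-y|/\sqrt2}.$$
Any two distinct positive numbers can be written as $x+y$ and $|x-y|$, so $t_h$ does not depend on $h$. Hence $\mu(x)+\nu(y)$ is constant, and $U$ and $U'$ are translates of $S$ and $S'$. ■

**Proof of Lemma 7** Suppose that the claim fails in some open quadrant. Then every point $\mathbf c$ of the quadrant minimizes $F$ on the tangent at $\mathbf c$ to the circle of radius $\lambda=\|\mathbf c\|$ about the origin. Another point $\mathbf c'$ of the same arc is at distance $\|\mathbf c-\mathbf c'\|^2/(2\lambda)$ from this tangent. As $F$ is 1-Lipschitz,
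$$F(\mathbf c')\ge F(\mathbf c)-\|\mathbf c-\mathbf c'\|^2/(2\lambda).$$
Exchanging the two points shows that $F$ has zero derivative along the arc. It is therefore constant on the closed arc.

Let $U=\pm\xi_1$ and $U'=\pm\xi_2$, with the signs of the quadrant. The values of $F$ at the two ends and the middle of the arc are
$$\lambda\, r_U(h/\lambda),\qquad\lambda\, r_{U'}(h/\lambda),\qquad\lambda\, r_{(U+U')/\sqrt2}(h/\lambda).$$
They are equal for every $\lambda>0$. By Theorem 6 both shapes are Gaussian, a contradiction. ■

**Lemma 13** *Make the non-Gaussianity assumption of Theorem 8. Let $X_0=Y$, and let $X_1,\dots,X_m$, $m\ge1$, be distinct predictors such that $X_i$ and $X_l$ are linked exactly when $|i-l|=1$. There are a vector $\mathbf u^\circ$ supported on $\{X_1,\dots,X_m\}$ with $u^\circ_{X_m}=1$, a number $v^\star\ne0$, and a sequence of scale vectors along which:*

*(a) the least-squares solutions $\mathbf u$ converge to $v^\star\mathbf u^\circ$;*

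*(b) every sequence of SVR solutions $\mathbf u$ is bounded, and each of its limit points is $v\mathbf u^\circ$ for some $v\ne v^\star$.*

**Proof** For $1\le i\le m$, choose $j_i\in\mathbf H$ with $\Gamma_{X_{i-1}j_i}\Gamma_{X_ij_i}\ne0$. As the chain has no other links, $\Gamma_{X_lj_i}=0$ for $l\notin\{i-1,i\}$. In particular, the $j_i$ are distinct. The residual (2) equals $\sum_{j\in\mathbf V}s_j\ell_j(\mathbf u)\xi_j$, where
$$\ell_X(\mathbf u)=-u_X\quad(X\in\mathbf P),\qquad\ell_j(\mathbf u)=\Gamma_{Yj}-\sum_{X\in\mathbf P}\Gamma_{Xj}u_X\quad(j\in\mathbf H).$$

Let $\mathbf J$ consist of $j_2,\dots,j_m$ and the predictors outside the chain. It has $|\mathbf P|-1$ elements, and $\ell_j$ has no constant term for $j\in\mathbf J$. The equations $\ell_j(\mathbf u)=0$, $j\in\mathbf J$, say that $\mathbf u$ vanishes outside the chain and that
$$\Gamma_{X_{i-1}j_i}u_{X_{i-1}}+\Gamma_{X_ij_i}u_{X_i}=0\qquad(2\le i\le m).$$
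Their solutions are the multiples of a single vector $\mathbf u^\circ$ with $u^\circ_{X_m}=1$ and $u^\circ_{X_1}\ne0$. We have $\ell_{j_1}(v\mathbf u^\circ)=\gamma-\beta v$, where $\gamma=\Gamma_{Yj_1}$ and $\beta=\Gamma_{X_1j_1}u^\circ_{X_1}$ are both nonzero.

The $k$th scale vector has $s_{j_1}=\sigma_1$ and $s_{X_m}=\sigma_2$, two constants chosen below. It has $s_j=k$ for $j\in\mathbf J$, and $s_j=1/k$ for all remaining $j$. We use the coordinates $v=u_{X_m}$ and $z_j=k\ell_j(\mathbf u)$, $j\in\mathbf J$. This change is invertible, with $\mathbf u=v\mathbf u^\circ+\mathbf E\mathbf z/k$ for a fixed matrix $\mathbf E$. For fixed $(v,\mathbf z)$, the residual converges in $L^2$, as $k\to\infty$, to
$$\sigma_1(\gamma-\beta v)\,\xi_{j_1}-\sigma_2v\,\xi_{X_m}+\sum_{j\in\mathbf J}z_j\xi_j .\tag{6}$$

Both risks therefore converge pointwise to the risks of (6), to which (F1) applies. By (F2), the minimizers $(v,\mathbf z,t)$ are bounded, and their limit points minimize the limiting risk. In particular, the limit points of $\mathbf u$ have the form $v\mathbf u^\circ$. By Jensen's inequality, a minimizer for (6) remains one when $\mathbf z$ is set to zero. So $v$ solves the problem in which the last sum of (6) is absent.

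For least squares, this gives $v^\star=\sigma_1^2\beta\gamma/(\sigma_1^2\beta^2+\sigma_2^2)\ne0$. As $v$ varies, the coefficients of $\xi_{j_1}$ and $\xi_{X_m}$ trace the line $\mathbf a\cdot\mathbf c=1$, where
$$\mathbf a=\Big(\frac1{\sigma_1\gamma},\,-\frac{\beta}{\sigma_2\gamma}\Big).$$
As $\sigma_1,\sigma_2$ vary, $\mathbf a$ fills an open quadrant. The two shapes are not both Gaussian, since $j_1\notin\mathbf P$ and $X_m\in\mathbf P$. Lemma 7 thus provides $\sigma_1,\sigma_2$ for which $v^\star$ is not optimal for SVR. ■

**Proof of Theorem 8** Part (i) follows from Property 4 and (2).

For (ii), take a shortest chain of links from $Y$ to the set $\{X\in\mathbf P:T_{XZ}\ne0\}$. It exists because $Z$ is not clean. It satisfies the hypothesis of Lemma 13, and $T_{X_iZ}=0$ for $1\le i<m$. By (2), the weight of $Z$ at $\mathbf u=v\mathbf u^\circ$ is $\theta_Z+vT_{X_mZ}$, an injective function of $v$.

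Along the sequence of Lemma 13, $w_Z^{\rm LS}$ thus converges to $\theta_Z+v^\star T_{X_mZ}\ne\theta_Z$. If some SVR solution gave $Z$ the least-squares weight for infinitely many $k$, a limit point of these solutions would have $v=v^\star$, contradicting (b). So (ii) holds for all large $k$.

For (iii), suppose first that $Z$ is clean. Then all three statements hold, by (i) and uniqueness. Otherwise, $w_Z^{\rm LS}-w_Z^{\rm SV}$ and $w_Z^{\rm LS}-\theta_Z$ are analytic on $(0,\infty)^d$ by Lemma 11, and neither is identically zero by (ii). By (F3), all three statements are false for almost all scales. ■

**Proof of Theorem 9** Let $\boldsymbol\Sigma$ be the covariance matrix of $\mathbf x$. We have $\mathbf M^{\rm LS}=\boldsymbol\Delta\boldsymbol\Sigma^{-1}$, where $\boldsymbol\Delta$ is the diagonal matrix of the least-squares residual variances. Hence
$$K_{YX}=\operatorname{Cov}(R_Y,X)/\Delta_{XX},$$
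where $R_Y$ is the SVR residual of $Y$. By Property 4 and (3), $R_Y$ involves only the disturbances of $Y$ and its children. None of these enters a non-descendant of $Y$, which proves (i).

For (ii), consider an arc $Y\to X$ that is the only directed path from $Y$ to $X$, and let $b=B_{XY}$. Then $X-\eta_X$ involves no disturbance of $Y$ or of its children, so
$$\operatorname{Cov}(R_Y,X)=\operatorname{Cov}(R_Y,\eta_X)=bs_Y^2\Big(1-\sum_{X'\in\mathbf P}B_{X'Y}u_{X'}\Big)-s_X^2u_X.\tag{7}$$
Apply Lemma 13 to the chain $Y,X$. In its proof $j_1=Y$, so $s_Y$ and $s_X$ are constant along the sequence, and the right side of (7) is a fixed affine function of $\mathbf u$. It vanishes at the least-squares solutions, hence at $v^\star\mathbf u^\circ$. Its slope along $\mathbf u^\circ$ is $-(b^2s_Y^2+s_X^2)\neq0$. By (b), it is nonzero at the SVR solution for large $k$. Lemma 11 and (F3) then give $K_{YX}\ne0$ for almost all scales.

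A longest directed path between two variables consists of arcs of this kind. Together with (i), this proves the claim about the transitive closure. Line 3 of Algorithm 1 thus finds a causal order, in which $\mathbf W$ is lower triangular with unit diagonal. In this order,
$$\mathbf M^{\rm LS}=\big(\boldsymbol\Delta\,\mathbf W^\top\operatorname{diag}(\mathbf s)^{-2}\big)\,\mathbf W$$
is a factorization of the kind sought at line 4. Such a factorization of an invertible matrix is unique, so the algorithm returns $\mathbf B$.

For (iii), take a directed path $Y\to X_1\to\dots\to X$. Give its arcs coefficient 1 and all other arcs coefficient 0. Then $R_Y$ involves only $\varepsilon_Y$ and $\varepsilon_{X_1}$, so $\operatorname{Cov}(R_Y,X)=\operatorname{Cov}(R_Y,X_1)$. We have just shown that this is nonzero for some scales. Lemma 11 and (F3), applied to the coefficients and scales jointly, finish the proof. ■

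**Proof of Proposition 10** The construction is in the spirit of Laha (1958), who gave a non-Gaussian pair whose ratio is distributed like that of a Gaussian pair. Let $g$ be standard Gaussian, with density $\phi$. Let $U$ be the product of two independent variables, one with density $(1+x^2)\phi(x)/2$ on $\mathbb R$ and one with density $3x^{-4}$ on $[1,\infty)$. For $-1<\operatorname{Re}z<3$,
$$\mathbb E|U|^z=f(z)\,\mathbb E|g|^z,\qquad f(z)=\frac{3(z+2)}{2(3-z)}.$$
So $U$ is symmetric, has variance 6, and is not Gaussian. Note that $f(z)f(1-z)=9/4=f(1)$.

Let $U'$ be an independent copy, and reweight the joint distribution by $|U'|/\mathbb E|U'|$. Under the new distribution, with expectation $\tilde{\mathbb E}$, the ratio $U/U'$ is symmetric. For real $y$,
$$\tilde{\mathbb E}\,|U/U'|^{iy}=\frac{\mathbb E|U|^{iy}\;\mathbb E|U|^{1-iy}}{\mathbb E|U|}=\frac{\mathbb E|g|^{iy}\;\mathbb E|g|^{1-iy}}{\mathbb E|g|}.$$
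The ratio therefore has the same reweighted distribution as for a Gaussian pair. It follows that
$$\mathbb E|c_1U+c_2U'|=\mathbb E|U'|\cdot\tilde{\mathbb E}\,|c_1U/U'+c_2|=\tfrac94\,\mathbb E|g|\,\|\mathbf c\| .$$
By symmetry, the intercept 0 is optimal. With the shape $U/\sqrt6$, the absolute risk of every weight is thus a fixed multiple of the square root of its squared risk, and the two have the same minimizer. ■

**Remark 14** Suppose only that $\mathbb E\exp(\delta\xi_j^2)<\infty$ for all $j$ and some $\delta>0$. Before fitting SVR, add independent centered Gaussian noise of variance $\kappa>0$ to the target. This replaces $\rho_h$ by the loss $\varphi(\cdot,\kappa)$, whose second derivative is positive. The solution is then unique and has the form given in Property 4. The bound in the proof of Lemma 11 shows that it is analytic in $(\mathbf s,\kappa)$. By (F2), the disagreement of Theorem 8(ii) persists for small $\kappa$. Hence Theorem 8(iii) holds for almost every pair $(\mathbf s,\kappa)$.

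## References

H. Dai, I. Ng, Y. Zheng, Z. Gao, and K. Zhang. Local causal discovery with linear non-Gaussian cyclic models. In *Artificial Intelligence and Statistics*, 2024.

K. A. Doksum. Measures of location and asymmetry. *Scandinavian Journal of Statistics*, 2:11–22, 1975.

D. Entner, P. O. Hoyer, and P. Spirtes. Statistical test for consistent estimation of causal effects in linear non-Gaussian models. In *Artificial Intelligence and Statistics*, 2012.

D. Hardin, I. Tsamardinos, and C. F. Aliferis. A theoretical characterization of linear SVM-based feature selection. In *International Conference on Machine Learning*, 2004.

J. A. Hausman. Specification tests in econometrics. *Econometrica*, 46:1251–1271, 1978.

N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, University of Oslo, 1993.

R. Koenker and G. Bassett. Robust tests for heteroscedasticity based on regression quantiles. *Econometrica*, 50:43–61, 1982.

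R. G. Laha. An example of a nonnormal distribution where the quotient follows the Cauchy law. *Proceedings of the National Academy of Sciences*, 44:222–223, 1958.

K.-C. Li and N. Duan. Regression analysis under link violation. *The Annals of Statistics*, 17:1009–1052, 1989.

P.-L. Loh and P. Bühlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. *Journal of Machine Learning Research*, 15:3065–3105, 2014.

J.-P. Pellet and A. Elisseeff. Using Markov blankets for causal structure learning. *Journal of Machine Learning Research*, 9:1295–1342, 2008.

G. Pólya. Herleitung des Gaußschen Fehlergesetzes aus einer Funktionalgleichung. *Mathematische Zeitschrift*, 18:96–108, 1923.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

C. Schultheiss and P. Bühlmann. Ancestor regression in linear structural equation models. *Biometrika*, 110, 2023.

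C. Schultheiss, P. Bühlmann, and M. Yuan. Higher-order least squares: Assessing partial goodness of fit of linear causal models. *Journal of the American Statistical Association*, 119, 2024.

U. Shah, P. Birmpa, and R. Morrison. Learning non-Gaussian SEMs with conditional risk, and why the direction of recursion matters. arXiv:2610.14246, 2026.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.

A. J. Smola and B. Schölkopf. A tutorial on support vector regression. *Statistics and Computing*, 14:199–222, 2004.

E. V. Strobl and S. Visweswaran. Markov boundary discovery with ridge regularized linear models. *Journal of Causal Inference*, 4, 2016.

J. Tian and J. Pearl. A general identification condition for causal effects. In *National Conference on Artificial Intelligence*, 2002.
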